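# Exact Robust Matrix Completion with an Overestimated Rank via Alternating Manifold Proximal Gradient Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust matrix completion (RMC) seeks a low-rank matrix from a subset of its entries, some of which are corrupted. Huang, Ma and Lai posed this problem over the Grassmann manifold, with the rank assumed known, and proposed the alternating manifold proximal gradient continuation (AManPGC) method. If the rank is overestimated, the minimizers of their formulation fit the outliers. In this paper, we ask what the method returns in that case. We prove that it still converges to the true matrix, at a linear rate that does not depend on the surplus rank. No nuclear norm, weight decay or small initialization is used. The outliers are bounded, have random signs, and may occupy any fixed fraction $\rho<1$ of the observations. For an $n\times n$ matrix whose other parameters are polylogarithmic, $n^{3/2}\,\mathrm{polylog}\,n$ observations suffice from a random start, and $n^{1+\beta}$ suffice, for any $\beta>0$, from a perturbed spectral start. We also determine the critical factor by which the continuation may shrink its threshold per iteration. For equal singular values and the natural step size, this factor is exactly $\rho$.

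## I. Introduction

Robust matrix completion (RMC) is the task of reconstructing a low-rank matrix from incomplete and partly corrupted entries. Convex formulations need no knowledge of the rank, but they are expensive to solve. Factorized formulations are much cheaper, but the user must supply a rank, and often has only an upper bound. In the presence of outliers an overestimate is dangerous, because one spare dimension can fit a whole row of them.

Huang, Ma and Lai [1] proposed a factorized formulation over the Grassmann manifold, together with the AManPGC method. The method eliminates one factor by least squares and takes Riemannian gradient steps in the other. It estimates the outliers by soft thresholding, and gradually lowers the threshold. The analysis in [1] bounds the number of iterations needed to approach a stationary point at a fixed threshold. The rank is assumed known, and the continuation is not analyzed.

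In this paper, we ask what AManPGC computes when the rank is overestimated. The formulation then has the wrong minimizers, yet we show that the method finds the right matrix. The reason is that the orthonormal factor can leave the span of its starting point and the true column space only by a small multiple of the sum of the thresholds. Under continuation this sum is finite, so the surplus columns never learn the outliers, while least squares drives their coefficients to zero. The same effect imposes a speed limit: if the threshold falls too quickly, the useful columns also stop moving. We locate this limit exactly.

Section II reviews earlier work and states the question. Section III describes the method and the geometry of its error. Section IV gives the recovery theorem, Section V shows that its speed limit is sharp, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

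We observe $M=X^*+S^*$ on an index set $\Omega$. Here $X^*\in\mathbb R^{n\times n}$ has rank $s$, and the outlier matrix $S^*$ is supported in $\Omega$. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm.

### A. Related Work

Candès et al. [2] and Li [3] proved exact recovery, with a small constant fraction of random outliers, for
$$\min_{X,S}\ \|X\|_*+\gamma\|S\|_1\quad\text{s.t.}\quad \mathcal P_\Omega(X+S)=\mathcal P_\Omega(M).\tag{1}$$
With random signs, any fraction below one is allowed [4]. Building on [5], [6], Huang et al. [1] replaced (1) by
$$\min_{U\in\mathrm{Gr}(n,r),\,V,\,S}\ \tfrac12\|\mathcal P_\Omega(UV-M+S)\|_F^2+\tfrac{\lambda^2}{2}\|\mathcal P_{\bar\Omega}(UV)\|_F^2+\gamma\|\mathcal P_\Omega(S)\|_1,\tag{2}$$
with $r=s$ and $\lambda=10^{-8}$.

The recovery guarantees for nonconvex RMC in [7]–[9] use the true rank or select it spectrally. They tolerate a fraction of outliers that decreases with the rank. For example, Wang and Wei [9] combine rank-$s$ projections with geometrically decreasing thresholds. They allow a fraction of order $(\kappa\mu s)^{-2}$ of arbitrary outliers, where $\kappa$ is the condition number and $\mu$ the coherence.

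For overestimated rank, the robust guarantees in [10]–[12] concern matrix sensing, under isometry conditions that entry sampling does not satisfy. You et al. [13] analyze a gradient flow with commuting measurements. Ma and Fattahi [14] treat positive semidefinite completion without outliers. When $r>s$, both their initialization scale and their sampling rate depend on the target accuracy. With outliers, the true solutions are in general not local minimizers of the overparameterized $\ell_1$ loss [15]. Gong et al. [16] show that in robust PCA they are strict saddles, and leave open why subgradient methods nevertheless converge to them.

Unbalanced or normalized factors are known to restore linear convergence in overparameterized factorization and sensing [17]–[19], and the mechanism below is related. Sufficient conditions on the speed of continuation are known for sparse recovery [20], [21].

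### B. Our question and contributions

When $r>s$, solving (2) exactly does not recover $X^*$. To see this, take $\lambda=0$. Minimizing over $S$ leaves $\sum_\Omega\mathcal H_\gamma(M_{ij}-X_{ij})$, where $X=UV$ and the Huber function satisfies $\gamma|t|-\gamma^2/2\le\mathcal H_\gamma(t)\le\gamma|t|$. Let $b$ be the largest $\ell_1$ norm of a row of $S^*$. Adding that row to $X^*$ gives a feasible point of value at most $\gamma(\|S^*\|_1-b)$. Every minimizer therefore satisfies
$$\|X-X^*\|_1\ge b-\gamma|\Omega|/2,$$
and this bound does not vanish with $\gamma$. We ask whether AManPGC inherits this failure, and how the answer depends on the speed of the continuation.

Theorem IV.9 shows that AManPGC recovers $X^*$ for $r\ge s$ and any fixed fraction $\rho<1$ of randomly signed outliers. To our knowledge, this is the first exact recovery theorem for an unregularized factorized RMC method with overestimated rank. Even without outliers, it differs from [14] in that one sample and one starting point give every accuracy. Theorem V.1 shows that the condition on the shrinking factor cannot be improved.

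The price is that our outliers are bounded and randomly signed, which [7]–[9] do not require, and that our sample sizes are larger. Under our assumptions the rank could also be estimated by a separate spectral step. The results show that the method does not need such a step.

## III. Alternating ManPG with Continuation

### A. The Algorithm

Let $\psi_\gamma=\mathcal H_\gamma'$ be clipping to $[-\gamma,\gamma]$, and let $\mathrm{soft}_\gamma(t)=t-\psi_\gamma(t)$. For $U^\top U=I_r$, let $V_{U,S}$ minimize (2) over $V$, and let $f(U,S)$ be the resulting smooth part of the objective. With the unit step for $S$ used in [1], AManPGC starts from $U^0$ and $S^0=0$ and iterates
$$\begin{aligned}X^k&=U^kV_{U^k,S^k},\\ S^{k+1}&=\mathrm{soft}_{\gamma_k}\big(\mathcal P_\Omega(M-X^k)\big),\\ U^{k+1}&=\mathrm{qf}\big(U^k-t_U\,\mathrm{grad}_Uf(U^k,S^{k+1})\big).\end{aligned}\tag{3}$$
Here qf is the Q-factor of the QR decomposition. We count all inner iterations consecutively, so a stage of the continuation is a run of equal thresholds $\gamma_k$.

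### B. Geometry of the Error

Let $X^*=P\Sigma Q^\top$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_s$. By rescaling $M$, $\gamma_k$ and $t_U$, we assume $\sigma_1=1$. Let $p$ be the sampling rate, and put
$$\mathcal A=p^{-1}\mathcal P_\Omega,\qquad \omega=pt_U,\qquad \Lambda=\omega\Sigma^2,\qquad h=\omega\sigma_s^2 .$$
For a pair $(U,S)$, write $V=V_{U,S}$ and
$$E=UV-X^*,\quad \Pi=UU^\top,\quad Z=P^\top U,\quad A=E^\top U,\quad B=-(I-\Pi)P\Sigma .$$
Then, with no remainder,
$$E=UA^\top+BQ^\top,\qquad V^\top=Q\Sigma Z+A.\tag{4}$$
We use $x=(A,B)$ as coordinates, with $\|x\|^2=\|A\|_F^2+\|B\|_F^2$. On pairs with $U^\top B=0$, the map $\mathcal Lx=UA^\top+BQ^\top$ is an isometry. Its adjoint is $\mathcal L^*Y=(Y^\top U,(I-\Pi)YQ)$. We also set $\mathcal T(A,B)=(A,B\Lambda)$ and $\|x\|_{\mathcal T}=\|\mathcal T^{-1/2}x\|$.

For $S$ supported in $\Omega$, the scaled residual $R$ and the step $\Delta=-t_U\,\mathrm{grad}_Uf(U,S)$ satisfy
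$$R=p^{-1}(S^*-S)-p^{-1}\lambda^2\mathcal P_{\bar\Omega}(UV)-\mathcal AE,\qquad U^\top R=0,\qquad \Delta=\omega RV^\top.\tag{5}$$
The matrices $X^k$ and $S^k$ do not depend on the choice of orthonormal bases. We may therefore take the next iterate to be $U^+=(U+\Delta)(I+\Delta^\top\Delta)^{-1/2}$. Since $B=UZ^\top\Sigma-P\Sigma$,
$$B^+=(I-\Pi^+)(B+\Delta Z^\top\Sigma).\tag{6}$$

For a matrix $Y$ with $n$ rows, $|Y|$ denotes the vector of its row norms multiplied by $\sqrt n$, and $[Y]=\max_i|Y|_i$. Note that $\|Y\|_F\le[Y]$.

## IV. Recovery Analysis for AManPGC

Fix $\beta\in(0,1]$. The following three assumptions are in force from now on.

**Assumption IV.1** (Data). Each index belongs to $\Omega$ with probability $p$, and each index of $\Omega$ belongs to $\Gamma$ with probability $\rho$. On $\Gamma$ we have $S^*_{ij}=\pm a_{ij}$ with a fair sign, where the $a_{ij}\ge0$ are fixed. Elsewhere $S^*=0$. All these choices are independent.

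Symmetric random outliers, such as the Gaussian ones in [1], are covered by conditioning on their magnitudes.

**Assumption IV.2** (Initial point). The matrix $U^0$ has $r\ge s$ orthonormal columns and is independent of the data. With $W$ an orthonormal basis of $\mathrm{span}(P,U^0)$, we have $[W],[Q]\le\nu$ and $\sigma_s(P^\top U^0)\ge\tau$.

**Assumption IV.3** (Parameters). We have $\omega\le1$ and $\gamma_0\ge\max a_{ij}+2\nu^2/n$. A number $K\ge2$ bounds $\log n$, $r$, $\nu$, $1/h$, $1/(1-\rho)$ and $n\gamma_0$. For a sufficiently large constant $c_0=c_0(\beta)$,
$$np\ge n^\beta,\qquad np\,\tau\ge K^{c_0}.\tag{7}$$

In particular, the rank $r$ and the relative size of the outliers may be small powers of $n$. Define
$$\theta_*=1-(1-\rho)h,\qquad T=\lceil20h^{-1}\log n\rceil.\tag{8}$$

**Definition IV.4** (Admissible schedule). A positive nonincreasing sequence $(\gamma_k)$ is admissible if $\gamma_0=\dots=\gamma_T$ and
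$$\sum_k\gamma_k\le K\gamma_0,\qquad \gamma_k\ge K^{-1}(\theta_*+1/K)^{k-\ell}\gamma_\ell\quad\text{for all }k\ge\ell.\tag{9}$$

The first condition in (9) forbids slow continuation, and the second forbids fast continuation.

We use the notation
$$\delta=(np)^{-1/2},\qquad\epsilon=\delta^{1/4},\qquad g_k=n\gamma_k,\qquad Y_\perp=(I-WW^\top)Y.$$
The symbols $\lesssim$ and $O(\cdot)$ hide a power of $K$ whose exponent depends only on $\beta$, and never on $c_0$ or on the iteration index. By (7), once $c_0$ is large, a term $O(\delta^2/\tau)$ or $O(\delta^{t})$ with fixed $t>0$ is below any prescribed power of $1/K$.

Let $C$ and $C_\Gamma$ be the indicator matrices of $\Omega$ and $\Gamma$, and put $m_{ij}=(p^{-1}C_{ij}+1)/n$. Let $\mathcal M$ be the symmetric $2n\times2n$ matrix with zero diagonal blocks and off-diagonal block $(m_{ij})$. Vectors indexed by the rows of $M$, such as $|B|$, or by its columns, such as $|A|$, are padded with zeros to lie in $\mathbb R^{2n}$. Vector inequalities are entrywise, and a scalar in such an inequality stands for a constant vector.

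We call $\Xi$ *noise of level $g$* if
$$\|\Xi\|+[\Xi Q]+[\Xi^\top W]\lesssim\delta g,\qquad\|W^\top\Xi Q\|\lesssim\delta^2g,\qquad|\Xi_{ij}|\lesssim g\,m_{ij}.\tag{10}$$

The first lemma contains all the probability needed for the recovery theorem.

**Lemma IV.5.** With probability at least $1-n^{-5}$, the following hold.

(a) The row sums of $\mathcal M$ are at most 3, and $\|p^{-1}C-\mathbf 1\mathbf 1^\top\|\lesssim n\delta$.

(b) The compressions of $\mathcal A-I$ and $p^{-1}\mathcal P_\Gamma-\rho I$ to the space $\{WY_1^\top+Y_2Q^\top\}$ have norm $O(\delta)$. The compression of $\mathcal A-I$ to $\{WYQ^\top\}$ has norm $O(\delta^2)$.

(c) For every $\gamma>0$, the matrix $p^{-1}\psi_\gamma(S^*)$ is noise of level $n\gamma$.

(d) If $\chi\in\mathbb R^{2n}_+$ satisfies $\chi\lesssim\delta+\mathcal M\chi$ and $\|\chi\|_2\lesssim\delta\sqrt n$, then $\chi\lesssim\delta$.

*Proof.* See Appendix A.

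The next three lemmas are deterministic statements on this event. They describe the first stage, one later iteration, and the whole continuation.

**Lemma IV.6.** If $\gamma_0=\dots=\gamma_T\ge\lambda^2$, then $[U^T_\perp]+[A^T]+[B^T]\lesssim\delta$, where the superscript $T$ is the iteration index.

*Proof.* See Appendix B.

**Lemma IV.7.** Consider an iterate with $[U_\perp],[A],[B]\le\epsilon$ and a threshold $\gamma=g/n\in[\lambda^2,\gamma_0]$. We can write $S^*-S^+=\psi_\gamma(S^*)+D\odot E$ with $0\le D\le C$ entrywise. Put
$$\Xi=p^{-1}\psi_\gamma(S^*),\qquad \mathcal G=p^{-1}\mathcal L^*(D\odot\mathcal L\,\cdot\,),\qquad y=\|x\|+\delta g,$$
and let primes refer to the pair $(U,S^+)$. Then $\|A'\|_F+\|U^+-U\|_F\lesssim y$, $[U^+-U]\lesssim\epsilon$, and
$$x^+=x-\mathcal T(I-\mathcal G)x+\mathcal T\mathcal L^*\Xi+O(\epsilon y).\tag{11}$$
If also $\|E\|_\infty\le\gamma$, we can take $D\le C_\Gamma$. In that case the vectors $z=|A|+|B\Lambda^{-1/2}|$, $u=|U_\perp|$ and $\xi=z+z^++|A'|+g(u+u^+)$ satisfy
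$$\begin{gathered}z^+\le(\theta_*+O(\epsilon))z+O(y+\mathcal M\xi),\\ |A'|\lesssim z+y+\mathcal M\xi,\qquad u^+\le u+O(z+y+\mathcal M\xi).\end{gathered}\tag{12}$$

*Proof.* See Appendix C.

**Lemma IV.8.** Let $(\bar\gamma_\ell)$ be admissible and let $k\ge T$. Suppose that $\gamma_\ell=\bar\gamma_\ell$ for $\ell\le T$, and that $\max\{\lambda^2,\delta^{3/4}\bar\gamma_\ell\}\le\gamma_\ell\le\bar\gamma_\ell$ for $\ell\le k$. Then
$$[U_\perp^k]\lesssim\delta,\qquad[A^k]+[B^k]\lesssim\delta n\bar\gamma_k,\qquad\|E^k\|_\infty\le\gamma_k .$$

*Proof.* See Appendix D.

These lemmas give the main result.

**Theorem IV.9.** Under Assumptions IV.1–IV.3, the following holds with probability at least $1-n^{-5}$, simultaneously for all admissible schedules. For every $k\ge T$ with $\gamma_k\ge\lambda^2$,
$$\|X^k-X^*\|_\infty\lesssim\frac{\gamma_k}{\sqrt{np}},\qquad \mathrm{supp}\,S^{k+1}\subseteq\mathrm{supp}\,S^*,\qquad\|S^{k+1}-S^*\|_\infty\le2\gamma_k.\tag{13}$$
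In particular, if $\lambda=0$, then $X^k\to X^*$ and $S^k\to S^*$.

**Corollary IV.10.** Suppose $[P],[Q]\le\nu_0$, and put $\nu=c_1(\nu_0\sqrt r+\sqrt{\log n})$ for a large absolute constant $c_1$. Let $U_{\rm ran}=\mathrm{qf}(Y_0)$, where $Y_0$ is a standard Gaussian $n\times r$ matrix. In Theorem IV.9, Assumption IV.2 and condition (7) can be replaced by either of the following, at the cost of an extra failure probability $2/K$.

(i) *Random start.* $U^0=U_{\rm ran}$ and $p\ge K^{c_0+4}/\sqrt n$, where $c_0=c_0(1/2)$.

(ii) *Perturbed spectral start.* $U^0=\mathrm{qf}(\hat U+4U_{\rm ran})$ and $np\ge\max\{n^\beta,10K^{c_0}\}$. Here $\hat U$ consists of the top $r$ left singular vectors of an independent copy of $\mathcal P_\Omega(M)$, with the rows of norm above $4\nu_0\sqrt{r/n}$ set to zero.

*Proof.* Both results are proved in Appendix E.

**Remark IV.11.** Take $\lambda=0$ and $\gamma_k=\gamma_0\theta^{(k-T)_+}$ with $\theta=(1+\theta_*)/2$. This schedule is admissible after $K$ is replaced by a fixed power of itself. It gives $\|X^k-X^*\|_F\le\varepsilon_0$ within
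$$T+\left\lceil\frac{2\log(1/\varepsilon_0)}{(1-\rho)h}\right\rceil$$
iterations, a number that does not involve $r$.

The stagewise scheme of [1] shrinks $\gamma$ by a factor $\mu_1$ after each stage. If every stage has at least $N$ iterations, it meets the second condition in (9) whenever $\mu_1\ge\max\{1/K,(\theta_*+1/K)^N\}$. We do not analyze the stopping test that sets the stage lengths in [1].

## V. The Critical Shrinking Factor

Theorem IV.9 covers geometric schedules whose factor is slightly above $\theta_*$. Below $\theta_*$, recovery can fail altogether, even when $r=s$.

**Theorem V.1.** Fix $c\in(0,1)$, and let Assumptions IV.1–IV.3 hold with $c_0=c_0(\beta,c)$ sufficiently large. Let $\lambda=0$, $\rho\ge c$, and
$$\gamma_k=\gamma_0\theta^{(k-2T)_+},\qquad c\le\theta\le\theta_*-c .$$
Suppose all outliers have magnitude $a=\sqrt\theta\,\gamma_0$. Then, with probability at least $1-17/n$, the sequence $X^k$ converges to a matrix different from $X^*$.

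*Proof.* See Appendix F.

On the same data, every admissible schedule recovers $X^*$. Undoing the normalization, the critical shrinking factor per iteration is therefore
$$\theta_*=1-(1-\rho)\,p\,t_U\,\sigma_s^2 .$$
If $\sigma_s=\sigma_1$ and $t_U=1/(p\sigma_1^2)$, then $\theta_*=\rho$. Asymptotically, this is the case for the Gaussian test matrices of [1] with $t_U\approx1/|\Omega|$.

## VI. Conclusion

We have shown that AManPGC recovers the low-rank matrix exactly in a regime where its own formulation does not. Summable thresholds keep the surplus rank away from the outliers, and the thresholds may decay at any geometric rate slower than $\theta_*^k$. We have not optimized the powers of $K$. We also do not know whether a random start succeeds with far fewer than $n^{3/2}$ observations.

## Appendix A: Proof of Lemma IV.5

We use the matrix Bernstein inequality [22, Theorem 1.6]. Let $Y_l$ be independent centered $d_1\times d_2$ matrices with $\|Y_l\|\le b$. Suppose that $\sum\mathbb EY_lY_l^\top$ and $\sum\mathbb EY_l^\top Y_l$ have norm at most $v$. Then
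$$\Pr\Big(\big\|\textstyle\sum Y_l\big\|\ge t\Big)\le(d_1+d_2)\exp\big(-t^2/(2v+2bt/3)\big).$$
For $d_1,d_2\le n^2$, the sum is thus $O(\sqrt v+b)$ except with probability $n^{-10}$. We apply this at most $10n^3$ times.

(a) For the row and column sums of $C/(np)$, we have $b,v\le\delta^2$. For $p^{-1}C-\mathbf 1\mathbf 1^\top$, we have $b\le1/p$ and $v\le n/p$.

(b) This is the usual tangent space estimate [23]. Let $t_{ij}$ be the projection of $e_ie_j^\top$ onto the space in question. The summands are $(p^{-1}C_{ij}-1)\,t_{ij}\otimes t_{ij}$, and similarly for $\Gamma$. For the first space, $\|t_{ij}\|_F^2\le2\nu^2/n$, so $b,v\lesssim\delta^2$. For the second, $\|t_{ij}\|_F^2\le\nu^4/n^2$, so $b,v\lesssim\delta^2/n\le\delta^4$.

(c) The matrix $(np\gamma)^{-1}\psi_\gamma(S^*)$ is the average over $t\in[0,\gamma]$ of the matrices with entries $(np)^{-1}\mathrm{sign}(S^*_{ij})\,1\{a_{ij}>t\}$. There are at most $n^2+1$ of these. For each one, the spectral norm and the scaled rows in (10) have $b,v\lesssim\delta^2$, and the compression by $W$ and $Q$ has $b,v\lesssim\delta^4$. The entrywise bound is immediate.

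(d) By (a), $\mathcal M=\mathcal J+\mathcal E$, where $\mathcal J$ has entries in $[0,2/n]$ and $\|\mathcal E\|\le\delta^{1/2}\le n^{-\beta/4}$. Let $L=\lceil2/\beta\rceil$. The identity
$$\mathcal M^L=\mathcal E^L+\sum_{l<L}\mathcal M^l\mathcal J\mathcal E^{L-1-l}$$
gives $\|\mathcal M^L\chi\|_\infty\lesssim\|\chi\|_2/\sqrt n$. Iterating the hypothesis $L$ times gives $\chi\lesssim\delta+\mathcal M^L\chi\lesssim\delta$. ∎

We record some consequences for later use. If $|F_{ij}|\le m_{ij}$, then
$$\|F\|\le3,\qquad|FY|\le\mathcal M|Y|,\qquad|F^\top Y|\le\mathcal M|Y|.\tag{14}$$
For $Y_1,Y_2$ with $O(1)$ columns, part (a) gives
$$\|(\mathcal A-I)(Y_1Y_2^\top)\|\lesssim\delta[Y_1][Y_2],\qquad p^{-1/2}\|\mathcal P_\Omega(Y_1Y_2^\top)\|_F\le2[Y_1]\|Y_2\|_F.\tag{15}$$
The first bound uses $F\odot vw^\top=\mathrm{diag}(v)F\,\mathrm{diag}(w)$. The second also holds with the two norms exchanged.

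Write $q_j=Q^\top e_j$, and let $C^{(j)}$ be the diagonal matrix formed from column $j$ of $C$. Applying (b) to matrices supported on one column or one row gives
$$p^{-1}W^\top C^{(j)}W=I+O(\delta),\qquad p^{-1}\sum_jC_{ij}q_jq_j^\top=I+O(\delta).\tag{16}$$
The same holds for $C_\Gamma$, with $\rho I$ in place of $I$.

Call $U$ *regular* if $[U_\perp]\lesssim\epsilon$, so that $[U]\lesssim1$. The matrix $\mathcal Lx-U_\perp A^\top$ lies in the first space of (b), and (15) controls $U_\perp A^\top$. For regular $U$ it follows that
$$\begin{aligned}\mathcal L^*\mathcal A\mathcal L&=I+O(\epsilon),& p^{-1}\mathcal L^*\mathcal P_\Gamma\mathcal L&=\rho I+O(\epsilon),\\ p^{-1}U^\top C^{(j)}U&=I+O(\epsilon),& p^{-1}U^\top C_\Gamma^{(j)}U&=\rho I+O(\epsilon).\end{aligned}\tag{17}$$
In particular, $V=V_{U,S}$ is well defined even when $\lambda=0$.

If moreover $\|S\|_\infty\lesssim1/n$, the normal equations give $[V^\top]\lesssim1$. For $\lambda^2\le g/n$, the $\lambda$-term in (5) then has entries $O(\delta^2g/n)$. It is therefore noise of level $g$, with Frobenius norm $O(\delta^2g)$.

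## Appendix B: Proof of Lemma IV.6

*Step 1: The iterates stay near the span of $W$.* Suppose that $S^\ell=0$ and $[U^\ell_\perp]\le\epsilon$ for all $\ell\le k$, where $k\le T$. This holds for $k=0$.

Since $S^*=\psi_{\gamma_0}(S^*)$, each such iterate has $R=\Xi-\mathcal AE$, where $\Xi$ is noise of level $g_0\lesssim1$. Put $F=R+E=\Xi-(\mathcal A-I)E$. Then $|F_{ij}|\lesssim m_{ij}$, and $\|F\|\lesssim\delta$ by (15). From $U^\top R=0$ we get
$$A=F^\top U,\qquad V=U^\top(X^*+F),\qquad R=(I-\Pi)(X^*+F).\tag{18}$$
Hence $\|A\|_F\lesssim\delta$ and $\|I-\omega VV^\top\|\le1$.

Since $U^\top B=0$, column $j$ of $U^\top R=0$ reads
$$p^{-1}U^\top C^{(j)}UA^\top e_j=U^\top\Xi e_j-U^\top(p^{-1}C^{(j)}-I)Bq_j .$$
On the right, split $U$ and $B$ into their parts in the span of $W$ and the remainders $U_\perp$ and $B_\perp=U_\perp Z^\top\Sigma$. Use (10) and (16) on the terms without a remainder, and entrywise bounds on the others. With (17), this gives
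$$|A|\lesssim\delta+\mathcal M|U_\perp|,\qquad[B]\le\nu\|B\|+[U_\perp].\tag{19}$$
As $\|B\|\le1$, we get $n\|E\|_\infty\le\nu^2+O(\epsilon)\le2\nu^2$. Therefore $S^+=0$.

Next, (10), (14) and (16) give $|FQ|+|FA|\lesssim\delta+\mathcal M|A|$. By (4), the same bound holds for $|FV^\top|$. It also holds for $|(FV^\top)_\perp|$, because $[WW^\top FV^\top]\lesssim\delta$. Since $X^*_\perp=0$,
$$(U+\Delta)_\perp=U_\perp(I-\omega VV^\top)+\omega(FV^\top)_\perp .$$
The normalizing factor in $U^+$ has norm at most one, so
$$|U_\perp^+|\le|U_\perp|+O(\delta+\mathcal M|A|),\qquad\|U^+_\perp\|_F\le\|U_\perp\|_F+O(\delta).$$
As $T\lesssim1$, the vector $\chi=\sum_{\ell\le k+1}|U_\perp^\ell|+\sum_{\ell\le k}|A^\ell|$ satisfies the hypotheses of Lemma IV.5(d). Thus $\chi\lesssim\delta$. This closes the induction, and shows that $[U^k_\perp]+[A^k]\lesssim\delta$ for all $k\le T$.

*Step 2: The perturbation is nearly multiplicative.* We claim that $\|Q^\top A\|\lesssim\delta^2$. By (18),
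$$\|Q^\top A\|\le\|W^\top FQ\|+\|U_\perp\|\|F\|,$$
and the last term is $O(\delta^2)$. For unit vectors $w$ and $q$ in the spans of $W$ and $Q$,
$$w^\top Fq=w^\top\Xi q-\big\langle(\mathcal A-I)(wq^\top),\ WW^\top BQ^\top+(B_\perp Q^\top+UA^\top)\big\rangle .$$
The noise term is $O(\delta^2)$ by (10). The term with $WW^\top BQ^\top$ is $O(\delta^2)$ by Lemma IV.5(b). The last matrix in parentheses has nuclear norm $O(\delta)$, so its contribution is $O(\delta^2)$ by (15). This proves the claim.

Now (4) and (18) give
$$\Delta=JZ+O(\delta^2),\qquad J=\omega(I-\Pi)(P\Sigma^2+FQ\Sigma)=(I-\Pi)P\Lambda+O(\delta).\tag{20}$$

*Step 3: Alignment.* As in analyses of the noisy power method [24], we track the tangents of the principal angles. Put
$$G=ZZ^\top,\qquad \Phi=\mathrm{tr}\big(\Lambda^{-1}(G^{-1}-I)\big).$$
Then $\|G^{-1}\|\le1+\Phi$.

Let $\tilde Z$ be the value that $Z^+=(Z+P^\top\Delta)(I+\Delta^\top\Delta)^{-1/2}$ would take for $\Delta=JZ$. Then $Z^+=\tilde Z+O(\delta^2)$, and
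$$(\tilde Z\tilde Z^\top)^{-1}=(I+P^\top J)^{-\top}(G^{-1}+J^\top J)(I+P^\top J)^{-1}.$$
Set $\hat G=\Lambda^{-1/2}G^{-1}\Lambda^{-1/2}$ and $\Theta=\Lambda^{1/2}(I-G)\Lambda^{1/2}$, so that $0\preceq\Theta\preceq I\preceq\hat G$. Inserting (20), we find
$$\Lambda^{-1/2}(\tilde Z\tilde Z^\top)^{-1}\Lambda^{-1/2}=(I+\Theta)^{-1}(\hat G+\Theta)(I+\Theta)^{-1}+O(\delta(1+\Phi)).$$
Because $\hat G\succeq I$, the trace of the main term is at most
$$\mathrm{tr}\big((I+\Theta)^{-1}\hat G\big)\le\mathrm{tr}\,\hat G-\tfrac12\mathrm{tr}(\Theta\hat G)=\mathrm{tr}\,\hat G-\tfrac12\mathrm{tr}(G^{-1}-I)\le\mathrm{tr}\,\hat G-\tfrac h2\Phi .$$
The same formula shows that $\sigma_s(\tilde Z)\gtrsim(1+\Phi)^{-1/2}$. Passing from $\tilde Z$ to $Z^+$ therefore multiplies the inverse Gram matrix by at most $1+O(\delta^2\sqrt{1+\Phi})$ in the semidefinite order.

Initially $\Phi^0\le s/(h\tau^2)\le n^2$. As long as $\Phi\le\Phi^0+1$, condition (7) gives
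$$\Phi^+\le(1-h/2)\Phi+O(\delta+\delta^2/\tau)(1+\Phi)\le(1-h/4)\Phi+h/16 .$$
By induction, $\Phi^k\le(1-h/4)^k\Phi^0+1/4$. For $k\ge T/2$, we thus have $\Phi^k\le1$ and $G\succeq I/2$.

Finally, (20) gives $\Delta=-\omega B\Sigma Z+O(\delta)$. For $k\ge T/2$, equation (6) yields
$$\|B^+\|_F\le\|B(I-\omega\Sigma G\Sigma)\|_F+O(\delta)\le(1-h/2)\|B\|_F+O(\delta).$$
At iteration $T$ we therefore have $\|B\|_F\lesssim\delta$, and (19) gives $[B]\lesssim\delta$. ∎

## Appendix C: Proof of Lemma IV.7

We have $S^+=\mathrm{soft}_\gamma(S^*-\mathcal P_\Omega E)$. The function $\mathrm{soft}_\gamma$ is nondecreasing and 1-Lipschitz, and it vanishes on $[-\gamma,\gamma]$. This proves both claims about $D$. Put $\bar\rho=\rho$ if $D\le C_\Gamma$, and $\bar\rho=1$ otherwise.

Note that $y\lesssim\epsilon$, $\|E\|_\infty\lesssim\epsilon/n$ and $\|S^+\|_\infty\lesssim1/n$. By (14), the matrix $H=\Xi+p^{-1}D\odot E$ has $\|H\|\lesssim\epsilon$.

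*Step 1: Least squares.* Let $\tilde U$ be regular, and let tildes refer to the pair $(\tilde U,S^+)$. By (5),
$$\tilde R=\tilde\Xi+p^{-1}D\odot E-\mathcal A\tilde E,\tag{21}$$
where $\tilde\Xi$ is noise of level $g$ and $\|\tilde\Xi-\Xi\|_F\lesssim\delta^2g$. Column $j$ of $\tilde U^\top\tilde R=0$ is
$$p^{-1}\tilde U^\top C^{(j)}\tilde U\tilde A^\top e_j=p^{-1}\tilde U^\top D^{(j)}UA^\top e_j+p^{-1}\tilde U^\top(D^{(j)}B-C^{(j)}\tilde B)q_j+\tilde U^\top\tilde\Xi e_j .$$
By (17) and Cauchy–Schwarz, $\|p^{-1}\tilde U^\top D^{(j)}U\|\le\bar\rho+O(\epsilon)$. Hence
$$|\tilde A|\le(\bar\rho+O(\epsilon))|A|+O\big(\mathcal M|B|+\mathcal M|\tilde B|+|\tilde\Xi^\top\tilde U|\big).\tag{22}$$
By (10) and (14), the last term satisfies
$$|\tilde\Xi^\top\tilde U|\lesssim g(\delta+\mathcal M|\tilde U_\perp|),\qquad \|\tilde\Xi^\top\tilde U\|_F\lesssim\delta g .$$
Take $\tilde U=U$, so that $\tilde B=B$. We obtain $[A']\lesssim\epsilon$, $\|A'\|_F\lesssim y$, and the bound on $|A'|$ in (12). Also, (21) gives $|R'_{ij}|\lesssim m_{ij}$ and $\|R'\|\lesssim\epsilon$.

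*Step 2: The gradient step.* Let $G_i=p^{-1}\sum_j(C-D)_{ij}q_jq_j^\top$. By (16), its eigenvalues lie in $[1-\bar\rho-O(\delta),\,1+O(\delta)]$. Inserting (4) into (21) gives
$$e_i^\top R'Q=-e_i^\top BG_i+e_i^\top Y_1,\qquad|Y_1|\lesssim\delta g+\mathcal M|A|+\mathcal M|A'|.\tag{23}$$
Since $\Delta=\omega R'(Q\Sigma Z+A')$, it follows that
$$|\Delta|\lesssim|B|+\delta g+\mathcal M|A|+\mathcal M|A'| .$$
Thus $[\Delta]\lesssim\epsilon$ and $\|\Delta\|_F\lesssim y$. The same bounds hold for $U^+-U$, so $U^+$ is regular. Moreover, $u^+\le u+|\Delta|+\nu\|\Delta\|$, which gives the last bound in (12).

The matrix $\hat B=B+\Delta Z^\top\Sigma$ satisfies $U^\top\hat B=0$. Hence $[\Pi^+\hat B]\lesssim\|\Delta\|\|\hat B\|\lesssim y^2$. Using (6) and $\Sigma ZZ^\top\Sigma=\Sigma^2-B^\top B$, we obtain
$$B^+=B+R'Q\Lambda+\omega R'A'Z^\top\Sigma+Y_2,\qquad[Y_2]\lesssim\epsilon y.\tag{24}$$
Here $\|R'A'\|_F\lesssim\epsilon y$ and $|R'A'|\lesssim\mathcal M|A'|$. Equation (24), together with (22) for $\tilde U=U^+$, shows that $\|x^+\|\lesssim y$.

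If $\bar\rho=\rho$, then $\|I-\Lambda^{1/2}G_i\Lambda^{1/2}\|\le\theta_*+O(\delta)$. In that case (23) and (24) give the first bound in (12) for the rows of $B^+\Lambda^{-1/2}$. For the rows of $A^+$, it follows from (22) with $\tilde U=U^+$, because $\rho\le\theta_*$.

*Step 3: The recursion.* Put $(A^\circ,B^\circ)=\mathcal L^*H=\mathcal Gx+\mathcal L^*\Xi$. Apply $\mathcal L^*$ to (21) with $\tilde U=U$, and use (17). This gives
$$(0,R'Q)=(A^\circ-A',\,B^\circ-B)+O(\epsilon y).$$
By (24), $B^+=B-(B-B^\circ)\Lambda+O(\epsilon y)$. The same computation at $U^+$ gives
$$A^+=H^\top U^++O(\epsilon y)=A^\circ+O(\epsilon y).$$
These two equations are (11). ∎

## Appendix D: Proof of Lemma IV.8

Write $\bar g_\ell=n\bar\gamma_\ell$. By (4), the first two conclusions at an index $\ell$ imply $\|E^\ell\|_\infty\lesssim\delta\bar\gamma_\ell$. They therefore imply the third conclusion, as well as the hypotheses of Lemma IV.7.

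They hold at $\ell=T$ by Lemma IV.6, since $g_0\ge2$. Assume that Lemma IV.7 applies with $D\le C_\Gamma$ for $T\le\ell\le k$. We prove the first two conclusions at $k+1$, with constants independent of $k$.

Let $\vartheta=\theta_*+1/(2K)$. By (9),
$$\sum_{j\le\ell}\vartheta^{\ell-j}\bar g_j\lesssim\bar g_\ell,\qquad\sum_j\bar g_j\lesssim1.\tag{25}$$
By (17), $0\preceq\mathcal G\preceq(\rho+O(\epsilon))I$. Also $hI\preceq\mathcal T\preceq I$. The spectrum of $I-\mathcal T^{1/2}(I-\mathcal G)\mathcal T^{1/2}$ therefore lies in $[0,\theta_*+O(\epsilon)]$, and (11) gives
$$\|x^{\ell+1}\|_{\mathcal T}\le\vartheta\|x^\ell\|_{\mathcal T}+O(\delta\bar g_\ell).$$
By (25), $\|x^\ell\|\lesssim\delta\bar g_\ell$ for $T\le\ell\le k+1$. Summing the bounds on $\|U^{\ell+1}-U^\ell\|_F$ then gives $\|U_\perp^\ell\|_F\lesssim\delta$ in the same range.

To pass to row norms, use the weights $w_\ell=1+\vartheta^{k+1-\ell}/\bar g_{k+1}$. They satisfy
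$$1\le w_\ell\le w_{\ell+1}\le w_\ell/\vartheta,\qquad \sum_{\ell=T}^{k+1}w_\ell\bar g_\ell\lesssim1 .$$
Put $\chi=\sum_{\ell=T}^kw_\ell\xi^\ell$. The Frobenius bounds above give $\|\chi\|_2\lesssim\delta\sqrt n$.

Multiply the first inequality of (12) by $w_{\ell+1}$ and sum over $\ell$. Since $(\theta_*+O(\epsilon))/\vartheta\le1-1/(4K)$, the $z$-terms on the right can be absorbed, which leaves
$$\sum_{\ell=T}^{k+1}w_\ell z^\ell\lesssim\delta+\mathcal M\chi .$$
The other two inequalities of (12) give the same bound for $\sum_\ell w_\ell|A'^{\,\ell}|$ and for each $u^\ell$. Hence $\chi\lesssim\delta+\mathcal M\chi$, and Lemma IV.5(d) gives $\chi\lesssim\delta$. Consequently $u^{k+1}\lesssim\delta$ and $z^{k+1}\lesssim\delta/w_{k+1}\le\delta\bar g_{k+1}$. ∎

## Appendix E: Proof of Theorem IV.9 and Corollary IV.10

Apply Lemma IV.8 with $\bar\gamma_k=\gamma_k$. The first bound in (13) follows from (4). The other two follow from $S^{k+1}=\mathrm{soft}_{\gamma_k}(S^*-\mathcal P_\Omega E^k)$ and $\|E^k\|_\infty\le\gamma_k$. The event of Lemma IV.5 does not depend on the schedule. This proves the theorem.

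For the corollary, standard Gaussian tail bounds give the following, except with probability $1/n$. The matrices $Y_0$ and $(I-PP^\top)Y_0$ have singular values in $[\sqrt n/2,2\sqrt n]$ and row norms at most $\sqrt r+3\sqrt{\log n}$. In addition, $\|P^\top U_{\rm ran}\|\le0.01$.

(i) The basis $W=(P,\ \mathrm{qf}((I-PP^\top)Y_0))$ then has $[W]\le\nu$. Each row of the Gaussian matrix $P^\top Y_0$ lies within $K^{-2}$ of the span of the other rows with probability at most $K^{-2}$. Hence $\sigma_s(P^\top Y_0)\ge K^{-2}/\sqrt s$, except with probability $1/K$. We can take $\tau=K^{-4}/\sqrt n$, and (7) holds with $\beta=1/2$.

(ii) The independent sample, divided by $p$, is within $O(\delta)$ of $X^*$ in spectral norm. This follows from (15) and the spectral bound in Lemma IV.5(c), neither of which involves $W$. Its top $r$ left singular vectors $\bar U$ thus satisfy $\|(I-\bar U\bar U^\top)X^*\|\lesssim\delta$. In particular, $\sigma_s(P^\top\bar U)\ge0.9$.

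At most $n/(16\nu_0^2)$ rows are set to zero, and $P$ has norm at most $1/4$ on those rows. The matrix $Y=\hat U+4U_{\rm ran}$ therefore satisfies
$$\sigma_s(P^\top Y)\ge0.6,\qquad \|Y\|\le5,\qquad \sigma_r((I-PP^\top)Y)\ge2 .$$
The first two bounds allow $\tau=1/10$. The third, together with $[(I-PP^\top)Y]\le4\nu_0\sqrt r+4[U_{\rm ran}]+5\nu_0$, gives $[W]\le\nu$. ∎

## Appendix F: Proof of Theorem V.1

Hidden exponents may now depend on $c$. We show that the slowest mode of the error is excited, and that it outgrows the distance the iterates can still travel.

Let $\Upsilon=(np)^{-1}\mathrm{sign}(S^*)$, which is noise of level 1. The $n$ coordinates of $\mathrm{sign}(S^*)Qe_s$ are independent. Each has second moment $\rho p$ and fourth moment at most $3(\rho p)^2+\rho p\nu^2/n\le4(\rho p)^2$. By Chebyshev's inequality,
$$\|\Upsilon Qe_s\|^2\ge\rho\delta^2/2$$
except with probability $16/n$. We assume this bound and the event of Lemma IV.5.

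*Step 1: The linear regime.* Put $k_0=2T$. Let $N$ be the least integer with $(\theta/\theta_*)^N\le\delta^{1/2}$, and put $k_1=k_0+N$. Then $N\le1+c^{-1}\log n$.

The sequence $\bar\gamma_k=\gamma_0(\theta_*+K^{-3})^{(k-k_0)_+}$ is admissible with $K^8$ in place of $K$. For $k\le k_1$, it satisfies $n\bar\gamma_k\lesssim\theta_*^{(k-k_0)_+}$ and $\gamma_k\gtrsim\delta^{1/2}\bar\gamma_k$. Lemma IV.8 therefore gives, for $T\le k\le k_1$,
$$[U_\perp^k]\lesssim\delta,\qquad[A^k]+[B^k]\lesssim\delta\theta_*^{(k-k_0)_+},\qquad\|E^k\|_\infty\le\gamma_k .$$

Every threshold satisfies $|\gamma_k-a|\gtrsim1/n$, whereas $\|E^k\|_\infty\lesssim\epsilon/n$. We can thus take $D=0$ for $k\le k_0$, and $D=C_\Gamma$ for $k_0<k\le k_1$. Set $\rho_k=0$ and $\rho_k=\rho$ in these two ranges. By (11) and (17),
$$x^{k+1}=(I-(1-\rho_k)\mathcal T)x^k+n\min(\gamma_k,a)\,\mathcal T\mathcal L^*\Upsilon+O\big(\epsilon\delta\theta_*^{(k-k_0)_+}\big).\tag{26}$$

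Let $\zeta$ be the unit vector along $\Upsilon Qe_s$, and put $\eta_k=\zeta^\top B^ke_s$. Since
$$\|\Pi^k\Upsilon Q\|\le\|W^\top\Upsilon Q\|+\|U_\perp^k\|\|\Upsilon\|\lesssim\delta^2,$$
we have $\zeta^\top(I-\Pi^k)\Upsilon Qe_s\gtrsim\delta$. So the forcing term of (26) contributes positively to $\eta_{k+1}$.

For $T\le k\le k_0$, this contribution is $\gtrsim\delta$ and dominates the error term. As $(1-h)^T\le n^{-20}$, we get $\eta_{k_0+1}\gtrsim\delta$. After that, $\eta_{k+1}\ge\theta_*\eta_k-O(\epsilon\delta\theta_*^{k-k_0})$. Therefore
$$\|x^{k_1}\|\ge\eta_{k_1}\gtrsim\delta\theta_*^N\gtrsim\delta^{1/2}g_{k_1},\qquad g_{k_1}\lesssim\delta^{1/2}.\tag{27}$$

Let $\theta_1=\theta+c/2$, and consider the eigenspaces of $I-(1-\rho)\mathcal T$ with eigenvalue at most $\theta_1$. By (26), the component of $x^{k_1}$ in them is $O(\delta\theta_1^N+\epsilon\delta\theta_*^N)$. Since $c^N\le\delta^{1/2}$, the ratio $(\theta_1/\theta_*)^N\le(1-c/2)^N$ is at most a fixed positive power of $\delta$. By (27), this component is a negligible part of $x^{k_1}$, and so
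$$(1-\rho)\|x^{k_1}\|^2\le(1-\theta_1+c/100)\,\|x^{k_1}\|_{\mathcal T}^2.\tag{28}$$

*Step 2: The remaining motion.* Consider an iterate with $U$ regular and $[V^\top]\lesssim1$. The entries of $\mathcal P_\Omega(M-S^+-UV)$ are at most $\gamma$ in absolute value. Since $\lambda=0$, the normal equations and (17) give $[(V'-V)^\top]\lesssim g$. Then $|R'_{ij}|\lesssim g\,m_{ij}$, so $[U^+-U]\lesssim g$.

For $g\le g_{k_1}$, the matrix $U^+$ is regular, and $\mathcal P_\Omega(M-S^+-U^+V)$ has entries $O(\gamma)$. Hence $[(V^+-V)^\top]\lesssim g$ as well.

Sum these bounds from $k_1$ and use (27). By induction, $[U_\perp^k]$, $[A^k]$ and $[B^k]$ remain $O(\delta^{1/2})$ for all $k\ge k_1$. Lemma IV.7 therefore continues to apply, with $D=1$ on $\Gamma$. Moreover, $X^k$ has a limit $X^\infty$, and
$$\|X^\infty-X^k\|_F\lesssim g_k\qquad(k\ge k_1).\tag{29}$$

*Step 3: The nonlinear regime.* Clean entries may now be flagged as outliers. We use an energy argument in the spirit of Levine's blow-up criterion [25]. For the current $U$ and $\gamma$, define
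$$\phi(x)=p^{-1}\sum_{\Omega\setminus\Gamma}\mathcal H_\gamma\big((\mathcal Lx)_{ij}\big),\qquad\vartheta=1-\frac{2\phi(x)}{\|x\|_{\mathcal T}^2}.$$
By (17), $\nabla\phi$ has Lipschitz constant at most $1-\rho+O(\epsilon)\le1$. By (28), $\vartheta_{k_1}\ge\theta+0.4c$.

We have $(C-D)\odot E=\mathcal P_{\Omega\setminus\Gamma}\psi_\gamma(E)$. As long as $\|x\|\gtrsim\delta^{1/2}g$, equation (11) therefore becomes
$$x^+=\hat x+O(\epsilon\|x\|),\qquad\hat x=x-\mathcal T\nabla\phi(x).$$
Suppose $\vartheta\ge\theta$. Since $t\psi_\gamma(t)\le2\mathcal H_\gamma(t)$, we have $\langle\hat x,\mathcal T^{-1}x\rangle\ge\vartheta\|x\|_{\mathcal T}^2$. Hence $\|\hat x\|_{\mathcal T}\ge\vartheta\|x\|_{\mathcal T}$.

The function $\Psi=\phi-\frac{1-\vartheta}2\|\cdot\|_{\mathcal T}^2$ vanishes at $x$. Because $\|w\|\le\|w\|_{\mathcal T}$, it satisfies
$$\Psi(x+w)\le\langle\nabla\Psi(x),w\rangle+\tfrac\vartheta2\|w\|_{\mathcal T}^2 .$$
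The choice $w=-\vartheta^{-1}\mathcal T\nabla\Psi(x)$ gives $x+w=\hat x/\vartheta$, and so $\Psi(\hat x/\vartheta)\le0$. Since $\mathcal H_{\theta\gamma}(t)\le\mathcal H_{\vartheta\gamma}(t)=\vartheta^2\mathcal H_\gamma(t/\vartheta)$, it follows that
$$2p^{-1}\sum_{\Omega\setminus\Gamma}\mathcal H_{\theta\gamma}\big((\mathcal L\hat x)_{ij}\big)\le(1-\vartheta)\|\hat x\|_{\mathcal T}^2 .$$

By (15) and $[U^+-U]\lesssim\epsilon$, we have $p^{-1/2}\|\mathcal P_\Omega(E^+-\mathcal L\hat x)\|_F\lesssim\epsilon\|x\|$. Every Huber function satisfies $|\mathcal H(t)-\mathcal H(t')|\le(|t|+|t'|)|t-t'|$. Replacing $\mathcal L\hat x$ by $E^+$ thus changes the left side by $O(\epsilon\|x\|^2)$. We conclude that
$$\vartheta_{k+1}\ge\vartheta_k-O(\epsilon),\qquad\|x^{k+1}\|_{\mathcal T}\ge(\vartheta_k-O(\epsilon))\|x^k\|_{\mathcal T}.$$

By induction, these inequalities hold for the $\lceil20c^{-1}\log n\rceil$ steps after $k_1$. In each of these steps, the ratio $\|x^k\|_{\mathcal T}/g_k$ grows by a factor of at least $1+c/4$. At the last such $k$, (27) gives
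$$\|X^k-X^*\|_F=\|x^k\|\ge n\,g_k .$$
This exceeds the bound in (29). Hence $X^\infty\ne X^*$. ∎
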